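# Overlap Matters: Near-Tight Sample Complexity for $Q$-Summation Maximization with a Local Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q$-Summation Maximization (QSM) condition of Zohar, Mannor and Tennenholtz asks that one joint action maximize all the local payoffs of a team. They proved its statistical benefit in a bandit model whose groups of agents do not affect one another. We determine the benefit when they do. Suppose that each local payoff depends on a bounded number of agents, is observed with Gaussian noise, and has a unique maximizer with gap $g$. For every known agent graph and partition, finding the optimal joint action takes $\tau/g^2$ rounds up to polylogarithmic factors, where $\tau$ is the expected cover time of an explicit growth process. The lower bound holds for all adaptive learners, even when the payoffs have a monotonic decomposition, and a local algorithm attains it. With $K$ actions per agent, one payoff per agent and enough agents, $\tau$ is $K^2$ on a ring, $K^{11/4}$ on a square torus, and $K^{d-1}$ on $d$-regular graphs of logarithmic girth ($d\ge3$), again up to polylogarithmic factors.

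## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), the number of joint actions is exponential in the size of the team. Value decomposition addresses this by learning small pieces of the team's value. Zohar, Mannor and Tennenholtz (2021) proposed to partition the agents into blocks and to train each block on its own reward. Their algorithm, LOMA$Q$, rests on the QSM condition, under which the blocks agree on the best joint action.

Their evidence that QSM speeds up learning is a regret bound governed by $\sum_J K^{|J|}$, where $J$ ranges over the blocks and $K$ is the number of actions per agent. For singleton blocks, this is $K$ per agent. In that model, however, the reward of a block depends only on its own actions. LOMA$Q$ is intended for teams in which it also depends on the neighbors. On a square grid, each local payoff is then a table with $K^5$ entries, and the bound does not say where between $K$ and $K^5$ the cost of learning lies.

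To see why overlap matters, picture a row of combination locks in which adjacent locks share some dials. Opening the first lock is slow. If one setting is promised to open all the locks, then an open lock gives away part of its neighbors' combinations, and the solution spreads. A longer row also offers more places for a first success.

We show that this picture determines the sample complexity. The main difficulty is the lower bound. A learner can remember all its failures, coordinate guesses across overlapping payoffs, and pool weak evidence from many blocks. We prove that these abilities gain at most a polylogarithmic factor.

We make three contributions, for payoffs that each depend on a bounded number of agents and have a unique maximizer with a gap.

- We characterize the sample complexity under QSM on every graph and partition, up to polylogarithmic factors (Theorem 1).
- We evaluate it on rings, tori and graphs of large girth (Theorem 2), and deduce the minimax regret at a fixed gap (Corollary 1).
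- We show that the gain needs both QSM and the gap (Proposition 3), and that the lower bound persists in Markov decision processes satisfying the assumptions of LOMA$Q$ (Proposition 4).

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph of $n$ agents, each with action set $[K]$, $K\ge2$. Let $N(i)$ consist of $i$ and its neighbors, and let $\mathcal P$ be a partition of $\mathcal V$ into *blocks*. The *scope* of a block $J$ is $N_J=\bigcup_{i\in J}N(i)$, and $r=\max_J|N_J|$.

An agent $v$ lies in $N_J$ exactly when $J$ meets $N(v)$. Hence each agent lies in at most $r$ scopes, and each scope meets at most $r^2$ scopes, itself included. We fix a coloring of the blocks with $r^2$ colors in which blocks of one color have disjoint scopes.

Each block has an unknown payoff $Q_J:[K]^{N_J}\to[0,1]$. In round $t$, a centralized learner plays $a(t)\in[K]^{\mathcal V}$ and observes
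$$Y_J(t)=Q_J(a_{N_J}(t))+\eta_J(t),\qquad J\in\mathcal P,$$
with independent standard Gaussian noise.

**Assumption 1 (QSM; Zohar et al. 2021).** $\max_a\sum_J Q_J(a_{N_J})=\sum_J\max_a Q_J(a_{N_J})$.

**Assumption 2 (Local Gap).** Each $Q_J$ has a unique maximizer in $[K]^{N_J}$, whose value exceeds all other values by at least $g\in(0,1]$.

Under both assumptions there is a unique optimal joint action $a^*$, and $a^*_{N_J}$ maximizes $Q_J$ for every $J$. The learner knows $\mathcal G,\mathcal P,K$ and $g$. The *sample complexity* $T^*$ is the least number of rounds in which some learner outputs $a^*$ with probability at least $0.9$ on every instance satisfying both assumptions.

Our lower bounds use the *needle games*
$$Q_J(a_{N_J})=g\prod_{i\in N_J}\mathbf 1\{a_i=a_i^*\}.$$
They satisfy both assumptions. Their payoffs are also nondecreasing functions of the shared utilities $\mathbf 1\{a_i=a_i^*\}$, as LOMA$Q$ requires.

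Constants may depend on $r$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(2nK)$, with exponents depending only on $r$.

## 3 Learning as a Growth Process

This section defines the process that governs learning, gives an algorithm that keeps pace with it, and shows that no learner is much faster.

### 3.1 The Cover Time

Suppose that the optimal actions of a set $S$ of agents are known. Guessing the rest of a scope then succeeds with probability $K^{-|N_J\setminus S|}$.

**Definition 1 (Growth Process).** Let $(S_t)_{t\ge0}$ be the continuous-time Markov chain on subsets of $\mathcal V$ with $S_0=\emptyset$ in which each block $J$ performs the transition
$$S\longrightarrow S\cup N_J\qquad\text{at rate }K^{-|N_J\setminus S|}.$$
Agents in $S_t$ are called *known*. The *cover time* is $\tau=\mathbb E\inf\{t:S_t=\mathcal V\}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every graph and partition,*
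$$T^*=\tilde\Theta(\tau/g^2).$$
*The lower bound already holds for needle games.*

If $\mathcal E=\emptyset$, then $\tau=\tilde\Theta(\max_JK^{|J|})$, which recovers the per-block count in the bound of Zohar et al. Theorem 1 follows from the two propositions below, and all proofs are in the appendices. For $\delta\in(0,1)$, write
$$\Lambda=\log\big(8n(4K)^r/\delta\big).$$

### 3.2 A Local Algorithm

A block cannot tell whether its best tuple so far is optimal, since it does not know the maximal payoff. It does not need to. In Algorithm 1, each block recombines the best tuples of overlapping blocks with fresh guesses. Whatever correct information is available nearby gets used with constant probability.

> **Algorithm 1: Crossover Search**
>
> 1. Set $M=\lceil8\Lambda/g^2\rceil$. Give each block $J$ an arbitrary *record* in $[K]^{N_J}$, with score $-\infty$.
> 2. In each *sweep*:
>    - Each block $J$ draws a candidate $y^J\in[K]^{N_J}$, independently over blocks and coordinates. With probability $1/2$, the coordinate $y^J_v$ is uniform. Otherwise it is copied from the record of a uniformly chosen block whose scope contains $v$.
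>    - For each color, play the candidates of that color together for $M$ rounds. The remaining agents act arbitrarily.
>    - The score of a tuple at $J$ is the average of $Y_J$ over the $M$ rounds of its first evaluation as $J$'s candidate. A candidate replaces the record if its score is higher.
> 3. Each agent outputs its coordinate in the record of its own block.

**Proposition 1.** *Under Assumptions 1 and 2, for every $t>0$, Algorithm 1 run for $O(\Lambda(t+\Lambda)/g^2)$ rounds outputs $a^*$ with probability at least $\Pr(S_t=\mathcal V)-\delta$.*

### 3.3 A Matching Lower Bound

**Proposition 2.** *There is a constant $C=C(r)$ with the following property. Let $a^*$ be uniform, and let any learner play the needle game for $T$ rounds and output $\hat a$. For every $B\subseteq\mathcal V$,*
$$\Pr(\hat a_B=a_B^*)\le\Pr(B\subseteq S_t)+\frac4{3K}+\delta,\qquad t=C\Lambda^{r+3}g^2T.$$

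Failed guesses are the obstacle to a direct proof. They may be concentrated on one partial assignment, and so become very informative once a neighboring block is solved. We therefore add a referee who helps the learner by occasionally testing a whole partial assignment. With the right testing frequencies, each partial assignment is settled before much evidence builds up inside it. The posterior then stays close to uniform on the unrevealed part of every scope. The help speeds up the growth process only by a polylogarithmic factor.

## 4 How Much QSM Saves

We now take singleton blocks, the partition used in the main experiments of Zohar et al. The ring is the periodic version of their line of coupled cart-poles.

### 4.1 Rings, Tori and Graphs of Large Girth

**Theorem 2.** *For the partition into singletons, the cover time is as follows.*

| Agent graph | Entries in a local payoff | Cover time $\tau$ |
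|---|---|---|
| Ring, $n\ge3$ | $K^3$ | $\tilde\Theta(K^2+K^3/n)$ |
| $L\times L$ torus, $n=L^2$, $L\ge5$ | $K^5$ | $\tilde\Theta(K^{11/4}+K^4/\sqrt n+K^5/n)$ |
| $d$-regular, $d\ge3$, girth $\ge\log_dn$, $n\ge K^7$ | $K^{d+1}$ | $\tilde\Theta(K^{d-1})$ |

*In each case there is $t=\tilde\Omega(\tau)$ such that $\Pr(v\in S_t)\le1/10$ for every agent $v$.*

The decoupled cost of $K$ is thus unattainable on all three families. On rings and tori, larger teams need fewer rounds, until $n$ reaches $K$ and $K^{5/2}$ respectively. On graphs of large girth, QSM saves two factors of $K$, and the cost stays exponential in the degree.

The exponent $11/4$ has a short heuristic explanation, and Appendix C gives the proof. On the torus, one solved scope is not enough to start growth, since any overlapping scope still has at least three unknown agents. Two adjacent solved scopes are enough, and such pairs have density about $t^2K^{-8}$ at time $t$. Each pair grows into a diamond. A new layer starts at rate $K^{-2}$ per boundary site and spreads along the side at rate $K^{-1}$, so the sides advance at speed $K^{-3/2}$. The diamonds cover the torus when $t^2K^{-8}(tK^{-3/2})^2\approx1$, that is, when $t\approx K^{11/4}$.

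### 4.2 Regret

The regret after $T$ rounds is $T\max_a\sum_JQ_J(a_{N_J})-\mathbb E\sum_{t\le T}\sum_JQ_J(a_{N_J}(t))$.

**Corollary 1.** *Fix $g$. Under Assumptions 1 and 2, in each setting of Theorem 2, the minimax regret is $\tilde\Theta(n\min\{T,\tau\})$. Here the hidden factors may also depend on $g$ and $\log T$.*

Neither assumption gives this gain alone.

**Proposition 3.** *Take singleton blocks on any $d$-regular graph, and let $g\le1/(10(d+1)^2)$. If only one of Assumptions 1 and 2 is imposed, the minimax regret is $\tilde\Omega(n\min\{T,K^{d+1}\})$.*

### 4.3 Multi-Agent Markov Decision Processes

Zohar et al. consider discounted processes with local transitions $P_i(s_i'\mid s_{N(i)},a_i)$ and local rewards that depend only on $(s_i,a_i)$. For singleton blocks, their monotonic decomposition assumption makes each partial action-value function $Q_i^\pi$ a nondecreasing function of shared utilities $U_j^\pi(s_j,a_j)$.

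**Proposition 4.** *For every graph there is a family of deterministic processes of this form, with $K+2$ states and $K$ actions per agent, which have a monotonic decomposition into singletons at all states and for all policies. On this family, a learner whose episodes begin at a designated initial state needs $\tilde\Omega(\tau)$ episodes to find the optimal first joint action with probability $0.9$.*

## 5 Related Work

**Value Decomposition.** Monotonic mixing is due to Rashid et al. (2018). Value partitions and QSM are due to Zohar et al. (2021), the closest work. Their bandit theorem allows contexts and needs no gap, but has no overlap between payoffs. Our model has overlap, a gap, and no contexts.

**Bandits on Graphs of Agents.** Overlapping payoffs are studied on coordination graphs (Bargiacchi et al. 2018; Verstraeten et al. 2020; Jin et al. 2024) and under network interference (Jamshidi et al. 2025). Those bounds scale with the sizes of the local tables and do not assume a common maximizer. Factored bandits (Zimmert and Seldin 2018) avoid the tables by assuming that each agent's best action is strictly better whatever the others do, which fails in needle games. We know of no earlier characterization of the sample complexity of overlapping payoffs with a common maximizer.

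**Nucleation and Growth.** The balance between rare nucleation and steady growth comes from Kesten and Schonmann (1995) and Dehghanpour and Schonmann (1997), and was sharpened by Bollobás et al. (2015). The square-root law that we use on the ring and for the sides of a diamond comes from this literature. Our merging arguments follow Aizenman and Lebowitz (1988). The planar model in those papers infects single sites at three possible rates. Ours has five rates and a nucleus formed in two steps, so we prove the estimates directly.

**Query Lower Bounds and Search.** Giving away heavily queried information to keep a posterior simple resembles the technique of Impagliazzo and Rudich (1989). The recombination step of Algorithm 1 is a form of crossover from genetic algorithms (Holland 1975).

## 6 Conclusion and Future Work

For bounded scopes with a local gap, learning under QSM takes as long as an explicit growth process, up to polylogarithmic factors. Its cost depends on how the scopes overlap, and need not be an integer power of $K$.

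We have not optimized the logarithms, so the exponents are informative when $K$ is large compared with a power of $\log n$. The dependence on $g$ is tight for identification, but we have not determined it for regret. Lattices of higher dimension and approximate versions of QSM also remain open.

## Appendix A: The Growth Process

Fix any $\beta\ge1$. Give each block an independent Poisson process of *ticks* of rate $\beta$, with independent marks $\omega$ uniform on $[0,\beta]$. A tick of $J$ adds $N_J$ to $S$ if $\omega\le K^{-|N_J\setminus S|}$. This constructs the process of Definition 1.

A *$u$-tick* is a tick with $\omega\le K^{-u}$. Such ticks have rate $K^{-u}$, and each is also a $(u-1)$-tick. A *firing* is a tick that adds at least one new agent. A firing that adds $u$ agents is a $u$-tick, and each block fires at most once.

**Lemma 1 (Restarting).** *We have $\tau\ge K/r$, $\tau\le t/\Pr(S_t=\mathcal V)$, and $\Pr(S_{2k\tau}\ne\mathcal V)\le2^{-k}$ for integers $k\geq 1$. If $\Pr(v\in S_t)\ge c$ for all $v$, then $\tau=O(c^{-1}t\log2n)$.*

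*Proof.* A given agent becomes known at rate at most $r/K$, which gives the first bound. The construction is monotone in the initial set, so $S_{kt}$ contains the union of $k$ independent copies of $S_t$. This gives the second bound, and the third by Markov's inequality. Under the last hypothesis it gives $\Pr(S_{kt}\ne\mathcal V)\le n(1-c)^k$, which proves the last bound. ∎

A *chain* is a sequence of ticks, increasing in time, in which consecutive scopes intersect.

**Lemma 2 (Chains).** *Let $\alpha\le\beta$ and $m\ge8r^2\alpha s$. The probability that a given interval of length $s$ contains a chain of $m$ ticks with marks at most $\alpha$, ending at a given block, is at most $e^{-m}$.*

*Proof.* The expected number of such chains is at most $(r^2\alpha s)^m/m!\le(e/8)^m\le e^{-m}$. ∎

We also use the standard bound $\Pr(X\ge x)\le e^{-x}$ for a Poisson variable $X$ and $x\ge8\,\mathbb EX$.

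## Appendix B: Proofs for the Sample Complexity

### Proof of Proposition 1

For each block and tuple, draw in advance the average noise of its first evaluation. With probability at least $1-2nK^re^{-\Lambda}$, all these averages are smaller than $g/2$ in absolute value. Condition on such an outcome.

Say that $J$ *succeeds* in a sweep if its candidate is $a^*_{N_J}$. After a success, its record is correct forever. Let $R_k$ be the union of the scopes that have succeeded by sweep $k$, and set $\beta=(2r)^r$.

In sweep $k$, a coordinate in $R_{k-1}$ is drawn correctly with probability at least $1/(2r)$. Any other coordinate is correct with probability at least $1/(2K)$. Given the past, the blocks therefore succeed independently, with probabilities
$$p_{J,k}\ge K^{-|N_J\setminus R_{k-1}|}/\beta.$$
Realize success as the event $\omega_{J,k}\le\beta p_{J,k}$, where the $\omega_{J,k}$ are independent and uniform on $[0,\beta]$.

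Independently, draw tick times of rate $\beta$ on $[0,t]$. The *depth* of a tick is the length of the longest chain ending at it. Give a tick of block $J$ and depth $k$ the mark $\omega_{J,k}$. Ticks of one block have distinct depths, so the marks are independent and uniform. We have thus constructed the growth process.

We claim that $N_J\subseteq R_k$ whenever a tick of $J$ of depth $k$ fires. Proceed by induction in time. Each previously known agent of $N_J$ was added by an earlier firing whose scope meets $N_J$. That firing has smaller depth, so the agent lies in $R_{k-1}$. Hence $\omega_{J,k}\le K^{-|N_J\setminus R_{k-1}|}$, and $J$ succeeds in sweep $k$.

Let $m=\lceil8r^2\beta t+\Lambda\rceil$. By Lemma 2, except with probability $ne^{-\Lambda}$, all depths are below $m$ and so $S_t\subseteq R_m$. If $R_m=\mathcal V$, every block succeeds in the next $\lceil\beta\Lambda\rceil$ sweeps, except with probability $ne^{-\Lambda}$. The three error probabilities sum to at most $\delta$, and a sweep takes at most $r^2M$ rounds. ∎

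### Proof of Proposition 2

We may assume that the learner is deterministic. Set
$$\epsilon=\frac1{12r^2},\qquad\lambda=\frac{2^r\Lambda}\epsilon,\qquad q=\min\{1,\lambda^2g^2\},\qquad\theta=\min\{1,\lambda/K\}.$$

**The referee.** A *pattern* is a triple $(J,A,y)$ with $A\subseteq N_J$ and $y\in[K]^A$. A joint action $x$ *matches* it if $x_A=y$. To *test* the pattern is to announce whether $a^*$ matches it. For $A=\emptyset$ the answer is always yes.

After the learner chooses $a(t)$, the referee visits the blocks one at a time, color by color. A visit to $J$ has four steps.

1. Draw and announce an independent $D\in\{-1,0,\dots,r\}$ with $\Pr(D\ge j)=q\theta^j$ for $0\le j\le r$.
2. Test $(J,A,a_A(t))$ for every $A\subseteq N_J$ with $|N_J\setminus A|\le D$.
3. If some answer is yes, reveal $a^*_{N_J}$. The block is *closed* from then on. Until then it is *open*.
4. Reveal $Y_J(t)$.

The *history* consists of everything announced or revealed. We allow the learner's actions and output to depend on all of it. Let $R$ be the union of the closed scopes. For $y\in[K]^{N_J}$, define
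$$\ell_J(y)=\sum_{t:\,a_{N_J}(t)=y}\big(gY_J(t)-g^2/2\big),$$
summing over the completed visits to $J$. A history between visits is *regular* if both of the following hold.

- **(R1)** For each untested pattern $(J,A,y)$ and each $A'$ with $A\subsetneq A'\subseteq N_J$, at most $\epsilon2^{-r}K^{|A'\setminus A|}$ patterns $(J,A',y')$ with $y'_A=y$ have been tested.
- **(R2)** For each untested pattern $(J,N_J,y)$, we have $|\ell_J(y)|\le\epsilon$.

**Lemma 3.** *With probability at least $1-\delta/4$, the history is always regular.*

*Proof.* For (R1), fix $J,A,y,A'$, and put $j=|A'\setminus A|$ and $x=\epsilon2^{-r}K^j$. Consider the successive visits to $J$ at which $a_A(t)=y$ and $D\ge|N_J\setminus A'|$. At each of them, $(J,A,y)$ is also tested with conditional probability $\theta^j$. A violation requires this to fail at each of the first $\lfloor x\rfloor+1$ such visits. That is impossible if $\theta=1$. Otherwise it has probability at most
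$$\exp(-x\theta^j)=\exp(-\epsilon2^{-r}\lambda^j)\le e^{-\Lambda}.$$
There are at most $n(4K)^r$ choices of $J,A,y,A'$.

For (R2), fix $J$ and $y$. If $q=1$, an untested tuple has never been played and $\ell_J(y)=0$. Otherwise let $m=\Lambda/q$. The probability that $y$ is played more than $m$ times without being tested is at most $e^{-\Lambda}$.

The noises at successive plays of $y$ are independent standard Gaussians. By the Gaussian maximal inequality, their first $\lfloor m\rfloor$ partial sums are at most $\sqrt{2m\Lambda}$ in absolute value, except with probability $2e^{-\Lambda}$. Each term of $\ell_J(y)$ equals $g\eta_J(t)\pm g^2/2$. Outside the two exceptional events, as long as $y$ is untested,
$$|\ell_J(y)|\le g\sqrt{2m\Lambda}+\frac{g^2m}2=\frac{\sqrt2\Lambda}\lambda+\frac\Lambda{2\lambda^2}\le\epsilon.$$
The total failure probability is at most $\big(n(4K)^r+3nK^r\big)e^{-\Lambda}\le\delta/4$. ∎

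**Lemma 4.** *Given a regular history, the probability that $a^*$ matches a pattern $(J,A,y)$ is at most $\frac43K^{-|A\setminus R|}$.*

*Proof.* The actions are functions of the past, and the draws $D$ are independent of $a^*$. The likelihood of the data from closed blocks depends only on $a_R^*$. So, among joint actions $x$ with the revealed values on $R$, the posterior is proportional to $\prod_{I\text{ open}}w_I(x)$. Here $w_I(x)=0$ if $x$ matches a tested pattern of $I$. Otherwise $w_I(x)=\exp\ell_I(x_{N_I})$, which lies in $[e^{-\epsilon},e^\epsilon]$ by (R2).

Let $U=N_J\setminus R$. Condition further on values $z$ of $a^*$ outside $U$ that have positive posterior probability. Only the at most $r^2$ open blocks whose scopes meet $U$ now matter. Fix such a block $I$, and let $x$ be uniform on $U$ and equal to $z$ elsewhere. We show that $\Pr(w_I(x)=0)\le\epsilon$.

Fix $A'\subseteq N_I$. The pattern $(I,A'\setminus U,z_{A'\setminus U})$ is untested. Indeed, every answer at an open block was no, so testing it would have excluded $z$. If $A'\cap U=\emptyset$, it follows that $x$ matches no tested pattern of $I$ on $A'$.

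Otherwise, by (R1), at most $\epsilon2^{-r}K^{|A'\cap U|}$ tested patterns of $I$ on $A'$ agree with $z$. Each is matched by $x$ with probability $K^{-|A'\cap U|}$. Summing over the at most $2^r$ sets $A'$ gives $\Pr(w_I(x)=0)\le\epsilon$.

Thus at least $11/12$ of the assignments to $U$ have positive weight, and all positive weights lie in $[e^{-1/12},e^{1/12}]$. Each assignment therefore has conditional probability at most
$$\tfrac{12}{11}e^{1/6}K^{-|U|}\le\tfrac43K^{-|U|}.$$
Sum over the coordinates in $U\setminus A$ and average over $z$. ∎

**The rate of closing.** After a regular history, a visit to an open block $J$ closes it with probability at most
$$\sum_{A\subseteq N_J}q\theta^{|N_J\setminus A|}\cdot\tfrac43K^{-|A\setminus R|}\le\rho K^{-|N_J\setminus R|},\qquad\rho=2^{r+1}\lambda^{r+2}g^2.\tag{1}$$
Here we used $|N_J\setminus A|+|A\setminus R|\ge|N_J\setminus R|$.

**Coupling.** Call the visits of one color in one round a *phase*. Assign to successive phases successive intervals of length $\rho\Lambda$ in the growth process. Their total length is $t=r^2T\rho\Lambda=C\Lambda^{r+3}g^2T$. The scopes in a phase are disjoint, so $u=|N_J\setminus R|$ is the same just before the visit to $J$ as at the start of the phase.

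Put $x=\rho K^{-u}$. Block $J$ has a $u$-tick in the interval with probability
$$1-e^{-\Lambda x}\ge(1-e^{-\Lambda})\min\{1,x\}.$$
Generate the history visit by visit, with $a^*$ integrated out. By (1), while the history is regular, we can couple each visit with the fresh ticks of that block so that a closing is accompanied by a $u$-tick with conditional probability at least $1-e^{-\Lambda}$. There are at most $n$ closings, so the expected number of unaccompanied ones is at most $ne^{-\Lambda}$.

Suppose that the history is always regular and every closing is accompanied. If $R\subseteq S$ at the start of a phase, each accompanying tick adds its scope to $S$, so $R\subseteq S$ at the end of the phase. By induction, the final set $R$ satisfies
$$\Pr(\text{always regular and }B\subseteq R)\le\Pr(B\subseteq S_t)+ne^{-\Lambda}.$$
If instead the final history is regular and some $v\in B$ is outside $R$, Lemma 4 gives $\hat a_v=a_v^*$ with conditional probability at most $4/(3K)$. Lemma 3 and $ne^{-\Lambda}\le\delta/2$ complete the proof. ∎

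### Proof of Theorem 1

Apply Proposition 1 with $t=20\tau$ and $\delta=1/20$. Markov's inequality and $\tau\ge K/r$ give $T^*=\tilde O(\tau/g^2)$.

For the converse, apply Proposition 2 with $B=\mathcal V$, $T=T^*$ and $\delta=1/10$. It gives $\Pr(S_t=\mathcal V)\ge0.9-2/3-0.1>1/8$. By Lemma 1, $\tau\le8t=\tilde O(g^2T^*)$. ∎

## Appendix C: Proof of Theorem 2

We identify each block with its agent, also called a site. By Lemma 1, an upper bound follows if each agent $v$ is known with constant probability by the stated time. For a lower bound we show that $\Pr(v\in S_t)\le1/10$, which gives $\tau\ge0.9t$. Below, $c>0$ is a sufficiently small constant.

### The Ring

**Upper bound.** Let $b=\min\{n,K\}$. One of the $b$ sites nearest to $v$ has a 3-tick after expected time $K^3/b$. Once a scope is known, an adjacent scope has at most one unknown agent. Each step toward $v$ thus takes expected time at most $K$. The total is at most $K^3/b+bK\le2K^2+K^3/n$.

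**Lower bound.** A firing that adds fewer than three agents meets the scope of an earlier firing. So if $v\in S_t$, there is a chain of firings that starts with a 3-tick and ends in $N(v)$.

Let $m=\lceil72t/K+5\rceil$. By Lemma 2 with $\alpha=1/K$, the probability of such a chain with at least $m$ ticks is at most $3e^{-5}$. A shorter chain starts within distance $2m$ of $v$. Hence
$$\Pr(v\in S_t)\le3e^{-5}+\min\{n,4m+1\}\,tK^{-3}.$$
This is at most $1/10$ for $t=c\max\{K^2,K^3/n\}$.

### The Torus: Upper Bound

Let $b=\min\{L,\lceil K^{5/4}\rceil\}$ and $t_0=K^5/b^2+K^4/b$. A $b\times b$ square around $v$ contains at least $b^2/3$ disjoint pairs of horizontally adjacent sites, all within distance $b$ of $v$.

Call a pair *successful* if its left site has a 5-tick in $[0,t_0]$ and its right site has a 3-tick in $(t_0,2t_0]$. Both scopes are then known. The pairs are successful independently, each with probability at least
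$$\tfrac14\min\{1,t_0K^{-5}\}\min\{1,t_0K^{-3}\}\ge1/(4b^2).$$
With constant probability, some pair is successful. Place it at $(0,0),(1,0)$.

Let $\Diamond_m$ be the image on the torus of $\{(x,y):|x|+|y|\le m\}$. Successive 2-ticks at $(0,1)$, $(0,-1)$ and $(-1,0)$ make $\Diamond_2$ known, in expected time $3K^2$.

Suppose that $\Diamond_m$ is known, where $2\le m\le b$. A site $(x,y)$ with $x,y\ge1$ and $x+y=m$ has at most two unknown agents in its scope, namely $(x+1,y)$ and $(x,y+1)$. Consecutive sites on this side share one of them. A segment of $l$ such sites is therefore completed in expected time at most $K^2/l+lK$, by one 2-tick followed by 1-ticks.

Cut each of the four sides into segments whose lengths are between $\min\{m-1,\lceil\sqrt K\rceil\}$ and twice that. Each takes expected time $O(K^2/m+K^{3/2})$ from any state containing $\Diamond_m$. By Markov's inequality and restarting, the completion times have exponential tails. Completing all segments therefore costs a further factor $O(\log m)$.

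Each of the four corner sites then has at most one unknown agent in its scope. After four more 1-ticks, $\Diamond_{m+1}$ is known. Summing over $m\le b$, the diamond reaches $v$ in expected time $\tilde O(K^2+bK^{3/2})=\tilde O(K^{11/4})$. Finally, $t_0=O(K^{11/4}+K^4/\sqrt n+K^5/n)$.

### The Torus: Lower Bound

Consider the ticks in $[0,t]$. A firing is a *seed* if it adds five agents, and an *extension* otherwise. An extension is a *root* if its scope meets the scope of no earlier extension. A site $z$ is a *nucleus* if, among the 13 sites within distance 2 of $z$, one has a 5-tick and a different one has a 3-tick. This has probability at most
$$p=169\,tK^{-5}\min\{1,tK^{-3}\}.$$

Every root is at a nucleus. Indeed, its scope meets the scope of an earlier seed. If it meets two, they supply the required ticks. If it meets only one, then the root adds at least three agents, because distinct scopes share at most two. It is then a 3-tick.

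If $v\in S_t$, there is a seed or an extension in $N(v)$. The first extension of the process is a root, so
$$\Pr(v\in S_t)\le5tK^{-5}+np.$$
This is at most $1/10$ for $t=c\max\{K^5/n,K^4/\sqrt n\}$.

It remains to obtain $t=\tilde\Omega(K^{11/4})$ when $L>K^{5/4}$. Let $k=\lceil C_0\log(nK)\rceil$, with $C_0$ a large absolute constant. If $K<k^{12}$, then $K^{11/4}$ is polylogarithmic and $t=1/50$ suffices. Otherwise set
$$t=\frac{K^{11/4}}{k^4},\qquad s=\frac{K^{3/2}}k,\qquad h=\lceil t/s\rceil,\qquad W=5kh,\qquad m=\lceil\sqrt K\rceil.$$
Then $h\ge K$ and $kW\le10K^{5/4}/k<L/2-1$. A *band* around a site $o$ is a set $\{z:b\le\operatorname{dist}(o,z)<b+2k\}$, with $b$ an integer.

**Step 1: four likely events.** Each of the following fails with probability at most $(nK)^{O(1)}e^{-k}$.

- **(E1)** No interval of length $s$ contains a chain of $m$ 1-ticks.
- **(E2)** In any interval of length $s$, fewer than $k$ 2-ticks occur in the intersection of any band with any ball of radius $2m$.
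- **(E3)** Every ball of radius $kW+2$ has fewer than $h/2$ 5-ticks.
- **(E4)** Every ball of radius $2kW$ contains fewer than $k$ nuclei.

For the first two, each interval of length $s$ in $[0,t]$ lies in one of $h$ fixed intervals of length $2s$. Then (E1) follows from Lemma 2, since $m\ge\max\{k,400s/K\}$.

For (E2), the sites at a given distance from $o$ include at most two in each column. The intersection thus has at most $4k(4m+1)$ sites. Its number of 2-ticks in time $2s$ is Poisson with mean $O(kmsK^{-2})=O(1)$.

For (E3), the Poisson mean is $O(K^{1/4})$, while $h/2\ge K/2\ge k$.

For (E4), the number of sites in the ball times $p$ is
$$\mu=O(k^2W^2t^2K^{-8})=O(k^{-10}).$$
Any $k$ nuclei include at least $k/41$ at pairwise distance at least 5, and such sites are nuclei independently. The probability for a given ball is at most $\mu^{k/41}\le e^{-k}$.

Union bounds finish this step. From now on, assume (E1)–(E4).

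**Step 2: enclosing the nuclei.** Start with a ball of radius $W$ around each nucleus. Whenever two balls with centers $o_1,o_2$ and radii $\varrho_1,\varrho_2$ intersect, replace them by one ball of radius $\varrho_1+\varrho_2$. Choose its center on a shortest path between them, within distance $\varrho_2$ of $o_1$ and $\varrho_1$ of $o_2$.

By induction, a ball built from $j$ nuclei has radius $jW$, and these nuclei lie within $(j-1)W$ of its center. The first ball with $j\ge k$ would have $j<2k$, contradicting (E4). We end with disjoint balls of radii below $kW$. Each nucleus lies in one of them, at distance at most its radius minus $W$ from its center.

The *core* of a final ball of radius $\varrho$ is the concentric ball of radius $\varrho-2$.

**Step 3: every extension lies in a core.** Suppose not, and take the earliest exception, at a site $z_0$. It is not a root, so there is an earlier extension within distance 2. That extension lies in the core of a ball, with center $o$ and radius $\varrho$, say. Write $f(z)=\operatorname{dist}(o,z)$. Then $\varrho-2<f(z_0)\le\varrho$.

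Trace a path backward from $z_0$. From an extension that is not a root, move to an earlier extension whose scope meets its scope, choosing one with the largest $f$. Each step changes $f$ by at most 2. The path stays in our ball, since earlier extensions lie in cores and the balls are disjoint. It ends at a root, where $f\le\varrho-W$.

We use the following observation.

> If the step from $z$ decreases $f$, and there is no 5-tick within distance 2 of $z$, then the firing at $z$ is a 2-tick.

Indeed, $f(z)<L/2-1$, so $z$ has at least two neighbors at distance $f(z)+1$ from $o$. If the firing added only one agent, one of those neighbors was already known. It was added by an earlier firing at a site $z'$ within distance 2 of $z$, with $f(z')\ge f(z)$. That firing is not a seed, so the step would not have decreased $f$.

The range $\varrho-W<f\le\varrho-2$ contains $2h$ disjoint bands around $o$. A 5-tick is within distance 2 of at most two of them. By (E3), at least $h$ of these bands have no 5-tick within distance 2.

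Take such a band, $b\le f<b+2k$. For each $j=0,\dots,k-1$, consider the first step of the backward path that brings $f$ below $b+2j$. It starts at a site with $f\in\{b+2j,b+2j+1\}$. By the observation, we obtain $k$ distinct 2-ticks in the band.

These ticks span more than $s$ units of time. Otherwise, by (E1), the part of the path containing them would have fewer than $m$ ticks. They would then lie in a ball of radius $2m$, contradicting (E2).

The time spans of different bands are disjoint, because the path passes lower thresholds after higher ones. The whole path therefore spans more than $hs\ge t$ units of time, a contradiction.

**Step 4: conclusion.** If an extension occurs in $N(v)$, then $v$ lies in a final ball, so there is a nucleus within distance $2kW$ of $v$. For $C_0$ large enough,
$$\Pr(v\in S_t)\le5tK^{-5}+\mu+(nK)^{O(1)}e^{-k}\le1/10.$$

### Graphs of Large Girth

Here $r=d+1$. Write $\Gamma\ge\max\{3,\log_dn\}$ for the girth.

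**Upper bound.** Let $b=\min\{\lceil2\log_2K\rceil,\lfloor(\Gamma-1)/2\rfloor\}$. The ball of radius $b$ around $v$ has at least $(d-1)^b$ sites. This is at least $K^2/d$, since $(d-1)^{\Gamma/2}\ge n^{0.3}\ge K^2$. A $(d+1)$-tick thus occurs in the ball after expected time at most $dK^{d-1}$.

Adjacent scopes share two agents. Each of the at most $b$ steps toward $v$ therefore takes expected time at most $K^{d-1}$.

**Lower bound.** Let $t=cK^{d-1}$. Link two sites if their scopes intersect. A *cluster* is a component, under these links, of the sites that have fired by some time. Call a linked set of sites *heavy* if at least a third of them have a $(d-1)$-tick by time $t$.

Every cluster $A$ formed by time $t$ with $2|A|<\Gamma$ is heavy. To see this, note that the edges of $\mathcal G$ touching $A$ form a forest, since a cycle among them would have length at most $2|A|$. There are at least $(d-1)|A|$ such edges, so the scopes of $A$ cover at least $(d-1)|A|$ agents. All these agents were added by firings in $A$. If $j$ of those firings added at least $d-1$ agents each, then
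$$(d+1)j+(d-2)(|A|-j)\ge(d-1)|A|,$$
which gives $j\ge|A|/3$.

The link graph has degree at most $r^2$, so at most $(er^2)^m$ linked sets of size $m$ contain a given site. The expected number of heavy ones is at most $\zeta^m$, where $\zeta=2er^2c^{1/3}$.

Set $k=\lceil\Gamma/(8r)\rceil$. A firing merges at most $r$ clusters. The first cluster to reach size at least $k$ therefore has size at most $1+r(k-1)<\Gamma/2$, and is heavy. So if $v\in S_t$, either a heavy set meets $N(v)$ or some heavy set has size at least $k$. Since $n\le d^{8rk}$,
$$\Pr(v\in S_t)\le\frac{r\zeta+(d^{8r}\zeta)^k}{1-\zeta}\le\frac1{10}$$
for $c=c(d)$ small enough. This completes the proof of Theorem 2. ∎

## Appendix D: Remaining Proofs

### Proof of Corollary 1

Run Algorithm 1 with $\delta=1/(2T)$ and $t=2\tau\lceil\log_2 2T\rceil$, and then repeat its output. By Proposition 1 and Lemma 1, exploration lasts $\tilde O(\tau)$ rounds and fails with probability at most $1/T$. A round costs at most $n$, which gives the upper bound.

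For the lower bound, use a needle game with uniform $a^*$. Apply Proposition 2 with $B=\{v\}$ and $\delta=1/10$, treating the next joint action as the output. By the last statement of Theorem 2, in each of the first $\tilde\Omega(\tau)$ rounds, agent $v$ plays $a_v^*$ with probability at most $0.1+2/3+0.1<0.9$. Each such round has expected regret at least $gn/10$. ∎

### Proof of Proposition 3

Here $r=d+1$. Choose a color class $I$ with $|I|\ge n/r^2$. Give each $i\in I$ a needle of height 1 at an independent uniform location in $[K]^{N(i)}$. To keep Assumption 1, let all other payoffs be zero. To keep Assumption 2, let them be $g\,\mathbf 1\{a_{N(i)}=(1,\dots,1)\}$.

In both cases only the observations from $I$ are informative. They form a needle game on an edgeless graph with blocks of size $r$, where $\Pr(v\in S_t)\le tK^{-r}$. Apply Proposition 2 with $t\le K^r/20$ and $\delta=1/20$. In each of the first $\tilde\Omega(K^r)$ rounds, each needle is hit with probability at most $4/5$.

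The expected payoff in such a round is at most $\frac45|I|+gn\le\frac9{10}|I|$. The optimum is at least $|I|$, so the round has regret at least $n/(10r^2)$. ∎

### Proof of Proposition 4

The family is indexed by $a^*$. The local states are $\{\circ\}\cup[K]\cup\{\star\}$, and initially all agents are in $\circ$. The transitions are as follows.

- An agent in $\circ$ moves to the state $a_i$.
- An agent in a state of $[K]$ moves to $\star$ if $s_j\in\{a_j^*,\star\}$ for all $j\in N(i)$, and stays put otherwise.
- The state $\star$ is absorbing.

Agent $i$ receives reward $\mathbf 1\{s_i=\star\}$, and the discount factor is any $\gamma\in(0,1)$.

Define $U_i=3$ if $s_i=\star$, $U_i=2$ if $s_i=a_i^*$, $U_i=1$ if $s_i=\circ$ and $a_i=a_i^*$, and $U_i=0$ otherwise. Under every policy, the next utility vector is $\Phi(U)$. Coordinate $i$ of $\Phi$ sends $0$ to $0$, $1$ to $2$, and $3$ to $3$. It sends $2$ to $3$ if $\min_{j\in N(i)}U_j\ge2$, and to $2$ otherwise. The map $\Phi$ is nondecreasing, and hence so is
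$$Q_i^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbf 1\{\Phi^t(U)_i=3\}$$
as a function of $U\in\{0,1,2,3\}^n$. Rounding to this grid and convolving with a narrow smooth kernel extends it to a smooth nondecreasing function on $\mathbb R^n$. This is the required monotonic decomposition.

At the initial state, $Q_i^\pi=\frac{\gamma^2}{1-\gamma}\mathbf 1\{a_{N(i)}=a^*_{N(i)}\}$, so $a^*$ is the unique optimal first action. All states and rewards in an episode are determined by the first joint action and these $n$ indicators.

In the proof of Proposition 2 with $g=1$, we have $q=1$, so the referee announces these indicators in every round. That proof allows the learner to use the referee's whole history. It therefore applies with one episode per round, and the proof of Theorem 1 gives the bound $\tilde\Omega(\tau)$. ∎
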